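# Peak Overshoot of Sampled Signal Envelopes: Sharp Order and a One-Sided Brjuno Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overpredictive signal analytics, a client replaces its signal by a trigonometric polynomial of degree $L$ that has the least mean among those lying above the signal at $n$ equispaced samples. A server then reads peak demand from these envelopes. We ask how high such an envelope can rise when the signal lies between $0$ and $1$. For all $L$ and $n$ with $(L+1)/n$ in a fixed compact subinterval of $(0,1/2)$, we determine the worst peak, over all signals and all minimizers, up to constant factors. The answer is an explicit expression in the continued fraction of $(L+1)/n$. Let $\gamma\in(0,1/2)$ be irrational with convergent denominators $Q_j$, and let $L=\lfloor\gamma n\rfloor$. The peak then has its smallest possible order, $\log n$, if and only if $\sum_{j\text{ odd}}Q_j^{-1}\log Q_{j+1}<\infty$. This is one half of Brjuno's condition. For a fixed reduced fraction $p/q\in(0,1/2)$, the order is $\log n$ when $L/n=p/q$, and $n^{2/q}$ when $(L+1)/n=p/q$.

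## 1. Introduction

An electricity planner who collects compressed load curves from households needs summaries that do not understate demand. Anavangot [1] proposed a federated scheme for this task. Each client transmits the $2L+1$ Fourier coefficients of an *envelope*, a bandlimited signal lying above its own. The cheaper of the two client programs is linear: it minimizes the mean of the envelope, with the constraint imposed at the $n$ recorded samples.

Peak demand is one of the quantities that the server is meant to learn, but the objective does not penalize a tall, narrow peak. This leads to the question: *how large a peak can the optimal sampled envelope report for a signal that stays between zero and one?* Equivalently, what is the Lebesgue constant of this nonlinear approximation method?

One might expect an answer that improves steadily with the sampling rate. Instead it depends on the arithmetic of $(L+1)/n$, and only rational approximations from above do any harm.

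Our contributions, all for $(L+1)/n$ in a fixed compact subinterval of $(0,1/2)$, are as follows.

- We find the worst-case peak up to constant factors, uniformly in $L$ and $n$ (Theorem 1).
- We characterize the irrational bandwidth ratios for which the peak is $O(\log n)$. At rational ratios, one extra harmonic changes a power of $n$ into $\log n$ (Theorem 2).
- We show that at these bad rational ratios a single tone produces a power-size false peak, and an equally large underprediction between samples (Theorem 3).

### 1.1 Prior Literature

Kumar [2] studied the effect of sampling the envelope constraint on a mean-squared cost. The analysis in [1] concerns integral errors and distribution functions, and it bounds the uniform error only for a shifted Fourier partial sum. We know of no published determination of the peak of the optimal sampled envelope.

The duality between one-sided $\mathcal L_1$ approximation and positive quadrature is classical [3]. The closest work on polynomials that are nonnegative on a grid is the solution of the discrete Fejér problem by Ivanov, Gorbachev and Rudomazina [4]. They maximize a point value when the mean is fixed, which here gives only a bound of order $L$. The quadrature in Lemma 1 is essentially theirs. We include a proof based on Gale's description of cyclic polytopes [5].

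Displacing equispaced nodes in opposite directions on the two sides of a point is a known source of power growth; see [6, 7]. In our problem the samples are exactly equispaced, and the optimizer selects the displaced nodes itself.

Lemma 4 concerns a shifted form of the series $\sum_m(\frac12-\{m\alpha\})/m$. The unshifted series is governed by an alternating sum over convergents [8, 9]. Brjuno's condition comes from small-divisor problems [10], and a one-sided Brjuno function is studied in [11]. We also use Kolmogorov's argument for analytic functions with values in a sector, and the Fejér–Riesz inequality [12].

## 2. Signal Model and Background Concepts

### 2.1 Problem Formulation

We scale time so that signals have period $n$ and the samples are the integers. Write $\mathrm e(x)=\exp(2\pi ix)$. For $L\ge1$, let $\mathcal T_L$ be the space of real polynomials $g(x)=\sum_{|m|\le L}b[m]\,\mathrm e(mx/n)$. The sampled $\mathcal L_1$ program of [1] is

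$$\text{minimize } b[0]\quad\text{subject to}\quad g\in\mathcal T_L,\quad g(k)\ge f(k)\ \ (k\in\mathbb Z).\tag{1}$$

Any minimizer is called an *optimal envelope*. The worst-case peak is

$$\Lambda(L,n)=\sup\{g(k):\ k\in\mathbb Z,\ g\text{ an optimal envelope of some }f\text{ with }0\le f\le1\}.$$

Only the samples of $f$ enter (1), so requiring $f$ to be smooth does not change $\Lambda$. Put $N=L+1$, $\beta=N/n$ and $\alpha=1/\beta$. We assume throughout that

$$\varepsilon\le\beta\le\tfrac12-\varepsilon\tag{2}$$

for a fixed $\varepsilon>0$. Unless stated otherwise, the constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$.

### 2.2 Continued Fractions

Let $p_0/q_0=0/1,\ p_1/q_1=1/\lfloor\alpha\rfloor,\ \dots,\ p_J/q_J=\beta$ be the convergents of $\beta$.

**Fact 1** ([13]). *For $0\le j<J$,*

$$\frac1{2q_{j+1}}\le|q_j\beta-p_j|\le\frac1{q_{j+1}}.$$

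*The denominators at least double every two steps, so $\sum_j q_j^{-1}\log(2q_j)$ is bounded by an absolute constant. The fractions $q_j/p_j$, $j\ge1$, are the convergents of $\alpha$. The same estimates hold for them and for the convergents of an irrational number. A reduced fraction $p/q$ with $|x-p/q|<1/(2q^2)$ is a convergent of $x$.*

Call an index $1\le j\le J$ *upper* if $p_j/q_j\ge\beta$, and *lower* otherwise. The upper indices are the odd ones and $J$. Set $q_{J+1}=n$ and define

$$W(y)=\prod_{j\text{ upper},\ q_j\le y}\left(\frac{\min(y,q_{j+1})}{q_j}\right)^{2/q_j},\qquad 1\le y\le n.$$

## 3. Dual Form of the Client Algorithm

All sequences below are real and $n$-periodic. A sequence $\nu$ is *null* if $\sum_{k\bmod n}\nu(k)T(k)=0$ for every $T\in\mathcal T_L$. A *quadrature* is a sequence $\mu\ge0$ such that $\mu-1$ is null. Integer translates of a quadrature are quadratures.

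**Fact 2.** *A nonzero null sequence takes strictly alternating signs at some $2N$ cyclically ordered samples.*

Indeed, otherwise it has at most $2L$ cyclic sign changes, and a product of half-angle sines in $\mathcal T_L$ matches its signs.

By linear programming duality, a feasible $g$ solves (1) exactly when $g=f$ on the support of some quadrature. Fix a quadrature $\mu$ with support $S\subset\mathbb Z$ and a sample $k_0$, and consider the program

$$\text{maximize } g(k_0)\quad\text{subject to}\quad g\in\mathcal T_L,\quad g\ge0\text{ on }\mathbb Z,\quad g\le1\text{ on }S.\tag{3}$$

Every feasible $g$ has mean at most $1$, and is an optimal envelope of the samples $\min(g,1)$. Hence $\Lambda(L,n)$ is the largest value of (3) over all $\mu$ and $k_0$.

Applying duality to (3), a maximizer $g$ comes with a null sequence

$$\nu^*=\delta_{k_0}+\nu^0-\nu^1,\tag{4}$$

where $\nu^0\ge0$ is supported on $\{g=0\}$ and $\nu^1\ge0$ on $S\cap\{g=1\}$. Testing $\nu^*$ against $g$ and against $1$ gives

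$$\sum_{k\bmod n}|\nu^*(k)|\le2g(k_0).\tag{5}$$

## 4. Performance Bounds on the Envelope Peak

### 4.1 Sharp Order

**Theorem 1.** *Under assumption (2),*

$$\Lambda(L,n)\asymp\int_1^nW(y)\,\frac{dy}{y}.$$

*If $\gcd(L+1,n)=1$, this order is attained by a signal whose optimal envelope is unique.*

The lower bound is proved in Appendix C and the upper bound in Appendix D. Since $W\ge1$, we always have $\Lambda\ge c\log n$.

*Remark.* Program (1) commutes with positive scaling and with adding elements of $\mathcal T_L$. So if $E$ is the best uniform error of $\mathcal T_L$ on the samples of $f$, then $0\le g-f\le2\Lambda E$ on the samples. The factor $2\Lambda$ cannot be reduced below $2\Lambda-2$. For $D$ clients with signals in $[0,1]$, the worst peak of the summed envelopes is $D\Lambda$.

### 4.2 Fixed Bandwidth Ratios

**Theorem 2.**

*(i) Let $\gamma\in(0,1/2)$ be irrational, with convergent denominators $Q_0=1,Q_1,Q_2,\dots$. If*

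$$\sum_{j\text{ odd}}\frac{\log Q_{j+1}}{Q_j}<\infty,\tag{6}$$

*then $\Lambda(\lfloor\gamma n\rfloor,n)\asymp_\gamma\log n$ as $n\to\infty$. Otherwise $\Lambda(\lfloor\gamma n\rfloor,n)/\log n\to\infty$.*

*(ii) Let $p/q\in(0,1/2)$ be a reduced fraction, and let $n\to\infty$ through multiples of $q$. Then $\Lambda(L,n)\asymp_q n^{2/q}$ if $L=pn/q-1$, and $\Lambda(L,n)\asymp_q\log n$ if $L=pn/q$.*

The proof is in Appendix E. Brjuno's condition is the convergence of the sum in (6) over all $j$. Condition (6) is strictly weaker, since it allows arbitrarily good approximations to $\gamma$ from below.

### 4.3 Violations Between Samples

**Theorem 3.** *Under assumption (2), there is a phase $\varphi$ such that the tone $f(x)=\frac12(1-\cos(2\pi\beta x+\varphi))$ has an optimal envelope $g$ with*

$$\max_{k\in\mathbb Z}\,(g-f)(k)\ge cW(n),\qquad\min_{x\in\mathbb R}\,(g-f)(x)\le-cW(n).$$

*This envelope is the only optimal one if $\gcd(L+1,n)=1$.*

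The proof is in Appendix C. By (2), the tone is sampled above its Nyquist rate.

## 5. Examples and Discussion

The table evaluates Theorem 1 for three consecutive sample sizes, as $L\to\infty$.

| $n$ | Convergents of $\beta$ after $0/1$ | Order of $W(y)$ | Order of $\Lambda(L,n)$ |
|---|---|---|---|
| $3L+2$ | $1/2$, $1/3$ (lower), $\beta$ | $1$ | $\log n$ |
| $3L+3$ | $1/3=\beta$ | $y^{2/3}$ | $n^{2/3}$ |
| $3L+4$ | $1/3$ (upper), $\beta$ | $y^{2/3}$ | $n^{2/3}$ |

One more sample can therefore make the worst case polynomially worse. In the last row $L+1$ and $n$ are coprime, so no rule for breaking ties removes the effect. Theorem 2(ii) suggests a design rule: choose $L/n$, rather than $(L+1)/n$, to be a simple fraction.

The two sides of a fraction behave differently for the following reason. Where an extremal envelope is large, its zeros come in pairs that approximately cover the support of a quadrature. A peak forms where these pairs are spread apart. If $\beta\le p/q$, the support can leave room for one such spreading in a pattern of period $q$. If $\beta>p/q$, it cannot (Lemmas 2 and 8).

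## 6. Conclusions

We determined the worst-case peak of the sampled $\mathcal L_1$ envelope up to constants, and obtained an exact arithmetic criterion for logarithmic growth. The constants are not claimed to be uniform as $(L+1)/n$ tends to $0$ or $1/2$. Those limits, and the sampled $\mathcal L_2$ program, are not treated here.

## Appendix A. Quadratures on the Sampling Grid

**Lemma 1.** *There is a quadrature $\sigma$ with support $\{\lfloor m\alpha\rfloor,\lceil m\alpha\rceil:m\in\mathbb Z\}$.*

*Proof.* By periodic repetition we may assume $\gcd(N,n)=1$. If this reduction gives $N=1$, take $n\delta_0$. Otherwise let $\mathcal C\subset\mathbb C^N$ be the convex hull of the $n$ points $(\mathrm e(mk/n))_{m=1}^N$. Since $n>2N$, the origin is interior to $\mathcal C$.

A facet of $\mathcal C$ corresponds to a nonzero element of $\mathcal T_N$ that is nonnegative on $\mathbb Z$ and vanishes at $2N$ samples per period. These are all its zeros, and they are simple. So each facet is a simplex whose vertices form $N$ disjoint pairs of adjacent samples.

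Intersect $\mathcal C$ with the plane where the first $N-1$ coordinates vanish. A vertex of the resulting polygon lies in a facet, but not in its relative interior. This gives a quadrature $\sigma$ with nonzero $N$th Fourier coefficient. It is supported in disjoint pairs $\{t_m,t_m+1\}$, indexed increasingly with $t_{m+N}=t_m+n$, and it vanishes at one point of pair $0$. Translate so that the other point of that pair is $0$.

For $0<k<n$, the sequence $\sigma-\sigma(\cdot-k)$ is null and nonzero. In Fact 2, two alternation points of the same sign are never adjacent. So there are support points $u_m,u'_m$ in pair $m$, and an integer $r$, with

$$u_{m+r}<u'_m+k<u_{m+r+1}\qquad\text{for all }m.$$

Hence $t_{m+r}\le t_m+k\le t_{m+r+1}$. Averaging over $m$ gives $r\alpha\le k\le(r+1)\alpha$, so $r=\lfloor k/\alpha\rfloor$ by coprimality. Taking $m=0$ gives $u_r<k<u_{r+1}$.

For $0<l<N$, apply this with $k=\lceil l\alpha\rceil$ and with $k=\lfloor l\alpha\rfloor$. Pair $l$ then contains a support point that is at most $\lfloor l\alpha\rfloor$ and one that is at least $\lceil l\alpha\rceil$. It therefore consists of these two points. ∎

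**Lemma 2.** *Let $0<p/q<\beta$ and $r\in\mathbb Z$. The support of any quadrature $\mu$ contains $p$ pairwise nonadjacent points of $[r+1,\,r+q-1]$.*

*Proof.* Translate so that $r=0$, and note that $p\alpha<q$. If $\mu=\sigma$, take $\lfloor m\alpha\rfloor$ for $1\le m\le p$. Otherwise apply Fact 2 to $\mu-\sigma$. There is exactly one negative alternation point $v_m$ in each set $\{\lfloor m\alpha\rfloor,\lceil m\alpha\rceil\}$. Take the $p$ positive alternation points between $v_0=0$ and $v_p\le q$. ∎

## Appendix B. Analytic Signals

Let $z=x+iy$ with $y>0$, and let $P_z(t)=y/(\pi|t-z|^2)$. For a sequence $w$, put $\hat w(m)=\frac1n\sum_{k\bmod n}w(k)\mathrm e(-mk/n)$ and

$$\mathcal Hw(z)=\frac in\sum_{k\bmod n}w(k)\cot\frac{\pi(z-k)}n=\hat w(0)+2\sum_{m\ge1}\hat w(m)\,\mathrm e(mz/n).$$

Its real part is $\langle w\rangle_z:=\sum_{k\in\mathbb Z}w(k)P_z(k)$. For $T\in\mathcal T_N$ and null $\nu$, define

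$$A_T(z)=\mathrm e(\beta z)T(z),\qquad B_\nu(z)=\mathrm e(-\beta z)\mathcal H\nu(z).$$

Both are analytic, periodic and bounded on $y\ge1$. The function $T\,\mathcal H\nu-\mathcal H(T\nu)$ is entire, bounded in the upper half-plane and imaginary on $\mathbb R$. By reflection and Liouville's theorem,

$$A_TB_\nu=\mathcal H(T\nu)+\text{an imaginary constant}.\tag{7}$$

**Lemma 3.** *For $y\ge1$, $T\in\mathcal T_N$, null $\nu$ and any quadrature $\mu$,*

$$|A_T(z)|\le C\langle|T|\rangle_z,\qquad|B_\nu(z)|\le C\langle|\nu|\rangle_z,\qquad\langle\mu\rangle_z\le C_0:=\coth(\pi\varepsilon).$$

*For $y\ge2$, also $\langle|\nu|\rangle_z\le C\int|B_\nu(t+i)|P_{z-i}(t)\,dt$.*

*Proof.* The measure $\sum_kT(k)\mathrm e(\beta k)\delta_k$ has spectrum in $[0,2\beta]+\mathbb Z$. We obtain $A_T(\cdot+iy)$ from it by the multiplier $\chi(\xi)e^{-2\pi|\xi|y}$, where $\chi$ is smooth, equals $1$ on $[-\varepsilon,2\beta]$ and vanishes outside $(-2\varepsilon,1)$. The function $(1-\chi)e^{-2\pi|\xi|y}$ and its second derivative have $\mathcal L_1$ norm $O(1/y)$. So the kernel of the multiplier is bounded by $P_{iy}(t)+C/(y(1+t^2))\le CP_{iy}(t)$.

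The spectrum of $\sum_k\nu(k)\mathrm e(-\beta k)\delta_k$ omits $(-2\beta,0)$. The same argument therefore bounds $B_\nu$, with $\chi=1$ on $[-\varepsilon,\infty)$ and $\chi=0$ on $(-\infty,-2\varepsilon]$.

Schwarz's lemma in the variable $\mathrm e(z/n)$ gives $|\mathcal H\mu-1|\le e^{-2\pi\beta y}|\mathcal H\mu+1|$, which bounds $\langle\mu\rangle_z$.

Finally, $\nu(k)=\sum_{m=N}^{n-N}\hat\nu(m)\mathrm e(mk/n)$ is recovered from $\mathcal H\nu(\cdot+i)$ by a smooth multiplier supported in $[0,1]$. Hence $|\nu(k)|\le C\int|B_\nu(t+i)|(1+(t-k)^2)^{-1}dt$. Summing against $P_z(k)$ gives the last claim. ∎

## Appendix C. The Lower Bound

**Lemma 4.** *There is $\theta\in p_J^{-1}\mathbb Z$ with $|\theta|\le2$ such that $\psi_m=1-\{m\alpha+\theta\}-\{m\alpha-\theta\}$ satisfies*

$$2\beta\sum_{1\le m\le y}\frac{\psi_m}m=\log W(y)+O(1),\qquad1\le y\le n.$$

*Proof.* Let $\chi_j=1$ for upper $j$ and $\chi_j=0$ for lower $j$. Put $\eta_j=p_j\alpha-q_j$ and $\theta_1=0$. Let $\theta_j$ be a point nearest to $\theta_{j-1}$ with $p_j\theta_j\in\mathbb Z$ if $j$ is upper, and $p_j\theta_j\in\mathbb Z+\frac12$ if $j$ is lower. Set $\theta=\theta_J$. For $j<J$, Fact 1 gives

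$$|\theta-\theta_j|\le2/p_{j+1}\le4|\eta_j|.$$

For $4p_j<m\le p_{j+1}/4$ we therefore have

$$p_j(m\alpha\pm\theta)=mq_j\pm p_j\theta_j+\xi_\pm,$$

where $\xi_\pm$ has the sign of $\eta_j$ and $|\xi_\pm|<2m/p_{j+1}\le\frac12$. This sign is positive for upper $j$.

On a block of $p_j$ consecutive such $m$, the numbers $mq_j$ run through all residues modulo $p_j$. So $\psi_m$ sums over the block to $\chi_j+O(m/p_{j+1})$. For $j=J$ every block sums to $1$, and we put $p_{J+1}=\infty$.

An arbitrary block of length $p_j$ has sum $O(1)$, because its points $m\alpha\pm\theta$ lie within $1/p_j$ of an equally spaced set modulo $1$. A shorter block splits greedily into at most $\Delta_j=\sum_{1\le l<j}p_{l+1}/p_l$ blocks with lengths among the $p_l$. Thus, for $p_j\le s\le p_{j+1}$,

$$\sum_{m\le s}\psi_m=\frac{\chi_js}{p_j}+O\Big(1+\Delta_j+\frac{s^2}{p_jp_{j+1}}\Big).$$

Now sum by parts. The errors total $O(\sum_j(1+\Delta_j)/p_j)=O(1)$, since $\sum_{j>l}1/p_j\le4/p_{l+1}$. Index $j$ contributes the main term

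$$\frac{2\beta\chi_j}{p_j}\log^+\frac{\min(y,p_{j+1})}{p_j}.$$

We have $p_j\asymp q_j$ and $|\beta/p_j-1/q_j|\le1/(q_jq_{j+1})$. So this term differs from the corresponding term of $\log W(y)$ by $O(1/q_j)$, which is summable. ∎

Define $t_m=\lfloor m\alpha+\theta\rfloor$ for $0\le m\le N/2$ and $t_m=\lceil m\alpha+\theta\rceil-1$ for $-N/2<m<0$. Extend by $t_{m+N}=t_m+n$, and put

$$\omega(x)=\prod_{m\bmod N}4\sin\frac{\pi(x-t_m)}n\,\sin\frac{\pi(x-t_m-1)}n\ \in\mathcal T_N.$$

Then $\omega\ge0$ on $\mathbb Z$. The set $\alpha\mathbb Z+\theta$ contains an integer, so $\omega$ vanishes on the support of a translate $\sigma'$ of $\sigma$. The zeros of $\omega$ have density $2\beta\le1-2\varepsilon$ with bounded discrepancy. Hence $\omega(k_0)>0$ at some sample $k_0=O(1)$.

**Lemma 5.** *If $x=O(1)$ is at distance at least $\frac12$ from the zeros of $\omega$, then $|\omega(x)|\asymp W(y)\,|A_\omega(x+iy)|$ for $1\le y\le n$.*

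*Proof.* Put $\phi(t)=\frac12\log(1+y^2/t^2)$. By the sine product, $\log|\omega(x+iy)/\omega(x)|$ is the sum of $\phi(\zeta-x)$ over all zeros $\zeta\in\mathbb R$. Pair $0$ contributes $2\log y+O(1)$. Since $|\phi''(t)|\le3/t^2$, the pairs $\pm m$ together contribute

$$4\phi(m\alpha)+2(t_m-t_{-m}-2m\alpha)\,\phi'(m\alpha)+O(m^{-2}).$$

The quantity $t_m-t_{-m}-2m\alpha$ is bounded, and equals $\psi_m$ for $m<N/2$. Moreover,

$$\sum_{m\ge1}2\phi(m\alpha)=\log\frac{\sinh\pi\beta y}{\pi\beta y},\qquad\phi'(t)=-\frac{y^2}{t(t^2+y^2)}.$$

The total is $2\pi\beta y-2\beta\sum_{m\le y}\psi_m/m+O(1)$. Apply Lemma 4. ∎

**Proof of the lower bound in Theorem 1.** Solve (3) for $\sigma'$ and $k_0$, and take $\nu^*$ from (4). Since $\omega\nu^1=0$, identity (7) gives

$$|A_\omega B_{\nu^*}|(k_0+iy)\ge\langle\omega\nu^*\rangle_{k_0+iy}\ge\frac{\omega(k_0)}{\pi y}.$$

By Lemma 5, $|B_{\nu^*}(k_0+iy)|\ge cW(y)/y$.

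The Fejér–Riesz inequality [12] states that $\int_{-1}^1|F(r)|\,dr\le\frac12\int_0^{2\pi}|F(e^{it})|\,dt$ for $F$ analytic on the closed unit disc. Apply it to $B_{\nu^*}$ in the variable $\mathrm e((z-k_0-i)/n)$. With Lemma 3 and (5), we obtain

$$c\int_1^nW(y)\frac{dy}y\le\int_0^n|B_{\nu^*}(t+i)|\,dt\le C\sum_{k\bmod n}|\nu^*(k)|\le2Cg(k_0).$$

Every optimal envelope of the samples $\min(g,1)$ equals $g$ on the support of $\sigma'$. If $\gcd(N,n)=1$, this support has $2L+1$ points per period, so the envelope is unique. ∎

**Proof of Theorem 3.** The top harmonic of $\omega$ has the form $2\cos(2\pi\beta x+\varphi)$. With this phase, $g=f+\omega/4$ belongs to $\mathcal T_L$. It is feasible and equals $f$ on the support of $\sigma'$, so it is optimal. Uniqueness follows as above.

We have $|A_\omega(x+in)|=\prod|1-e^{-2\pi}\mathrm e((x-\zeta)/n)|$, over the $2N$ zeros in a period. Moving both zeros of pair $m$ to $m\alpha+\theta$ changes this product by a bounded factor and makes it $\asymp1$. Hence Lemma 5 gives $|\omega(x)|\asymp W(n)$ at $x=k_0$, where $\omega>0$, and at $x=t_0+\frac12$, where $\omega<0$. ∎

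## Appendix D. The Upper Bound

Let $g$ maximize (3) for a quadrature $\mu$ and a sample $k_0$. We may assume $g(k_0)>1$. Put

$$A=A_g,\qquad B=B_{1-\mu},\qquad G(z)=\langle g\rangle_z,\qquad V=AB+C_0+1.$$

For $y\ge1$, Lemma 3 gives $|B|\le C$ and $|A|\le CG$. Since $g\mu\le\mu$, identity (7) gives $\operatorname{Re}V\ge1+G$. Thus

$$|V|\asymp\operatorname{Re}V\asymp1+G\asymp1+|A|\qquad(y\ge1).\tag{8}$$

The function $1+G$ is positive and harmonic for $y>0$, so $|V|$ obeys Harnack's inequality up to constants.

By (8), $V$ takes values in a sector of half-angle strictly less than $\pi/2$. So there is $s_0=s_0(\varepsilon)>1$ with $|V|^{-s}\le C\operatorname{Re}V^{-s}$ for $1\le s\le s_0$. Poisson's formula then gives

$$\int|V(t+ih)|^{-s}P_{z-ih}(t)\,dt\le C|V(z)|^{-s},\qquad y>h\ge1.\tag{9}$$

We follow the nonincreasing functions

$$\Phi(y)=\max_x|V(x+iy)|,\qquad M(y)=\max_x|A(x+iy)|$$

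from $y=n$ down to a bounded height.

### D.1 Growth Allowed by a Convergent

**Lemma 6.** *Let $\mu'$ be a quadrature and $\nu=\mu-\mu'$. For $y\ge2$,*

$$\operatorname{Re}\,(AB_\nu)(z)\le C\big(|B_\nu(z)|+|V(z)|^{-1}\big).$$

*Proof.* Put $H=AB_\nu$ and $\tau=\langle|\nu|\rangle_z$. We may assume $\operatorname{Re}H(z)=\langle g\nu\rangle_z>0$. The positive part $\nu_+$ is supported on $S$, so

$$\langle g\nu_-\rangle_z\le\langle g\nu_+\rangle_z\le\tau.$$

In particular $\operatorname{Re}H(z)\le\tau$, and it suffices to bound $\tau$.

Let $\mathbb E$ denote averaging over the points $t+i$ with density $P_{z-i}(t)$. Define $s_1<1$ by $1/s_0+1/s_1=2$. If $F$ is bounded and analytic above this line, with $\operatorname{Re}F\ge0$ and $F(z)$ real, then $\mathbb E|F|^{s_1}\le F(z)^{s_1}/\cos(\pi s_1/2)$. Apply this to $\mathcal H(g\nu_\pm)$, after subtracting imaginary constants. By (7),

$$\big(\mathbb E|H-H(z)|^{s_1}\big)^{1/s_1}\le C\tau.$$

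On the same line we have $|B_\nu|\le C$, and $|V||B_\nu|\le C(1+|H|)$ by (8). Since $\min(1,u)\le u^{1/2}$,

$$|B_\nu|\le C\,\frac{1+|H(z)|}{|V|}+C\left(\frac{|H-H(z)|}{|V|}\right)^{1/2}.$$

The last part of Lemma 3, Hölder's inequality and (9) now give

$$\tau\le C\,\frac{1+|H(z)|}{|V(z)|}+C\left(\frac\tau{|V(z)|}\right)^{1/2}.$$

Hence $\tau\le C(1+|H(z)|)/|V(z)|$. Since $|A|\le C|V|$, the claim follows. ∎

**Lemma 7.** *Let $1\le j\le J$ and $y\ge y_j:=4q_{j-1}^2q_j$. Then*

$$y\,\big|\partial_y|V|\big|\le\left(\frac2{q_j}+\frac C{q_{j-1}}\sqrt{\frac{y_j}y}\right)|V|+C.\tag{10}$$

*Proof.* First consider any point $z$ of height $y\ge2$. Take $\mu'=\mu(\cdot+k)$ in Lemma 6, and let $\delta>0$ be the distance from $k\beta$ to $\mathbb Z$. Cauchy's estimate gives $|B'|\le C/y$, so

$$B_\nu(z)=\mathrm e(k\beta)B(z+k)-B(z)=(\mathrm e(k\beta)-1)B(z)+O(|k|/y).$$

Therefore

$$\operatorname{Re}\big[(\mathrm e(k\beta)-1)V\big]\le C\big(\delta+|k||V|/y+1/|V|\big).$$

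For one of the two signs of $k$, the left side equals $2|V|\sin(\pi\delta)\sin(|\arg V|-\pi\delta)$. Hence

$$|\arg V|\le\pi\delta+C\left(\frac1{|V|}+\frac{|k|}{\delta y}+\frac1{\delta|V|^2}\right).$$

Put $\eta=|q_{j-1}\beta-p_{j-1}|$, $m=\lceil1/(\eta|V(z)|)\rceil$ and $k=mq_{j-1}$. If $m\eta\le\frac12$, then $\delta=m\eta$, and Fact 1 yields

$$|\arg V(z)|\le\frac\pi{q_j}+\frac{Cq_{j-1}q_j}y+\frac C{|V(z)|}.\tag{11}$$

If $m\eta>\frac12$, then $1/q_j+1/|V|>\frac12$, and (11) holds trivially.

Now let $y\ge y_j$, and represent $\arg V$ by its Poisson integral from the height $h=\frac12\sqrt{yy_j}$. The kernel $P=P_{z-ih}$ satisfies $\int|\partial_xP|=2/(\pi(y-h))$ and $|\partial_xP|\le P/(y-h)$. By (9) and (11),

$$\big|\partial_y\log|V|\big|=|\partial_x\arg V|\le\frac1{y-h}\left(\frac2{q_j}+\frac{Cq_{j-1}q_j}h+\frac C{|V(z)|}\right).$$

Since $y/(y-h)\le1+\sqrt{y_j/y}$, this proves (10). ∎

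### D.2 Lower Convergents Cause No Power Growth

**Lemma 8.** *There are constants $K\ge4$ and $K'$ with the following property. Let $j$ be lower, and put $q=q_j$ and $y_*=Kq^3$. If $y_*\le Y\le q_{j+1}$ and $\Phi(Y)\ge K'q$, then*

$$M(y_*)\le\Big(1+C\frac{\log q}q\Big)M(Y)+C\log Y.$$

*Proof.* Write $p=p_j$, and note that $q\ge3$.

**Step 1: the zeros of $g$.** Apply Fact 2 to $\nu^*$ in (4). We obtain $L$ arcs per period, with disjoint interiors, whose endpoints are samples where $g=1$ and which each contain a sample where $g=0$. Each arc contains at least two zeros, counted with multiplicity. This accounts for all $2L$ zeros.

So all zeros are real, and they form ordered pairs $\zeta_l\le\zeta'_l$ with three properties:

- one member of each pair is an integer;
- no integer lies strictly between the two members, since $g<0$ there;
- an integer lies strictly between any two consecutive pairs.

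**Step 2: an averaged potential.** Put

$$v(z)=\frac1q\int_0^q\log|g(z+t)|\,dt,\qquad\log M^*=\max_{x\in\mathbb R}v(x)=v(x_0).$$

The function $v$ is continuous and even in $y$. For $y>0$, the function $v-2\pi\beta y$ is an average of $\log|A|$. It is at most $\log M^*$ by the maximum principle, and at most $\log M(Y)$ at height $Y$.

By (8), $M(y_*)\ge M(Y)\ge cK'q\ge1$ if $K'$ is large. Within distance $q$ of a point where $M(y_*)$ is attained, the estimates of Harnack and Cauchy give $|A'|\le CM(y_*)/y_*$. For large $K$ it follows that

$$M^*\ge(1-q^{-2})M(y_*).\tag{12}$$

Since the zeros are real, $|g(t)|\le|g(t+i)|\le CG(t+i)$. Jensen's inequality then gives $e^{v(x)}\le CG(x+iq)$. Let $C_*\ge2\pi$ be the absolute constant of Step 3. By Harnack's inequality we can fix $c_1>0$ such that

$$v(x)\ge\log M^*-2(C_*+1)\quad\Longrightarrow\quad|V(s+iq)|\ge c_1M^*\ \text{ for }|s-x|\le2q.\tag{13}$$

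**Step 3: moving zeros onto $S$.** Let $Z$ be the set of $s\in S$ with $|s-x_0|\le3Y$, $g(s)>0$ and $|V(s+iq)|\ge c_1M^*$. For $s\in Z$ we have $|V(s+i)|\ge cc_1M^*/q$, which is as large as we wish if $K'$ is large.

Each of the intervals $(s-1,s)$ and $(s,s+1)$ contains at most one zero. Let $d_-$ and $d_+$ be the distances of these zeros from $s$, with the value $1$ if the zero is absent. By (8), Step 1 and $g(s)\le1$,

$$c|V(s+i)|\le|g(s+i)|=g(s)\prod_\zeta\big(1+(s-\zeta)^{-2}\big)^{1/2}\le\frac C{d_-d_+}.$$

So $d_-d_+\le C/|V(s+i)|<1$. Move each of these one or two zeros towards $s$ by $\min(d_-,d_+)$. No zero is moved twice, since a moved zero is paired with the integer zero $s\pm1$.

Call the resulting entire function $\tilde g$. It is $g$ times finitely many factors $(z-\tilde\zeta)/(z-\zeta)$, and it vanishes on $Z$. Its pairs remain weakly ordered and have diameter at most $1$. Define $\tilde v$ from $\tilde g$ as in Step 2.

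We estimate $\tilde v-v$ on the rectangle $\mathcal R=\{|x-x_0|\le2Y,\ |y|\le Y\}$. By (9) and Harnack's inequality, the sum of $d_-d_+$ over the points of $Z$ in any interval of length $q$ is at most $Cq/(c_1M^*)$.

A zero $\zeta$ contributes $\kappa(z-\zeta)$, where

$$\kappa(w)=\frac1q\int_0^q\log|w+t|\,dt,\qquad\partial_x\kappa=\frac1q\log\Big|1+\frac qw\Big|,\qquad\partial_x^2\kappa=-\operatorname{Re}\frac1{w(w+q)}.$$

Both derivatives are $O(q^{-1}\log q)$ when $|w|,|w+q|\ge1$, and are $O(1/|w|)$ when $|w|\ge2q$.

A move of one zero changes the potential by at most $d_-d_+\sup|\partial_x\kappa|$. A move of two zeros is a second difference, and changes it by at most $d_-d_+\sup|\partial_x^2\kappa|$. The boundedly many $s$ within distance $2$ of $z$ or $z+q$ are treated separately. Integrating $\partial_x\kappa$ over unit intervals shows that they contribute at most $C_*q^{-1}\log q$, with $C_*$ absolute. Summing over intervals of length $q$, we get

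$$|\tilde v-v|\le\lambda:=C_*\frac{\log q}q+\frac{C\log Y}{c_1M^*}\quad\text{on }\mathcal R.$$

If the second term exceeds $1$, the lemma follows from (12). So assume it does not. Then $\lambda\le C_*+1$.

**Step 4: counting zeros.** Suppose $|x_1-x_0|\le2Y$ and $v(x_1)\ge\log M^*-2\lambda$. By (13), $\tilde g$ vanishes at every point of $S$ within $2q$ of $x_1$. We claim that $\tilde g$ has at least $2p$ zeros in $(x,x+q]$ whenever $|x-x_1|<1$.

Let $l$ be either the last index with $\tilde\zeta_l\le x$, or the last with $\tilde\zeta'_l\le x$. Put $r=\lfloor\tilde\zeta'_l\rfloor$. By Lemma 2, $S$ meets every $q-1$ consecutive integers, so $\lfloor x\rfloor-q\le r\le x+1$.

Lemma 2 also gives $p$ nonadjacent points of $S$ in $[r+1,r+q-1]$. They are zeros of $\tilde g$ in $p$ distinct pairs after pair $l$. Hence

$$\tilde\zeta_{l+p}\le r+q-1\le\tilde\zeta_l+q,\qquad\tilde\zeta'_{l+p}\le r+q\le\tilde\zeta'_l+q.$$

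So $(x,x+q]$ contains $p$ first members and $p$ second members of pairs, as claimed.

**Step 5: the maximum principle.** On $\mathcal R$ consider

$$u(z)=\tilde v(z)-2\pi\frac pq|y|-\frac{2\lambda}{Y^2}\operatorname{Re}(z-x_0)^2.$$

It is harmonic off $\mathbb R$. On $\mathbb R$, the measure $\Delta u/2\pi$ has density $q^{-1}\big(\#\{\text{zeros of }\tilde g\text{ in }(x,x+q]\}-2p\big)$. Fact 1 gives $2\pi(\beta-p/q)Y\le2\pi/q\le\lambda$. Therefore:

- $u(x_0)\ge\log M^*-\lambda$;
- $u\le\log M^*-4\lambda$ on the vertical sides;
- $u\le\log M(Y)+4\lambda$ on the horizontal sides.

A real maximizer $x_1$ of $u$ has $v(x_1)\ge\log M^*-2\lambda$. By Step 4, $u$ is thus subharmonic near every interior maximizer, and hence constant near it. So the maximum is attained on the boundary, and it must be on a horizontal side.

This gives $M^*e^{-5\lambda}\le M(Y)$. Using $e^{-t}\ge1-t$ for the second term of $\lambda$, we obtain

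$$M^*\le e^{5C_*q^{-1}\log q}M(Y)+C\log Y.$$

Together with (12), this proves the lemma. ∎

### D.3 Proof of the Upper Bound in Theorem 1

We first transfer Lemma 8 from $M$ to $\Phi$. Choose $c_0>0$ with $c_0|A|\le|V|$, and put

$$\rho(y)=\max\big(c_0,\ \max_x|B(x+iy)|\big).$$

Then $\rho$ is nonincreasing, $\rho\asymp1$, and $\Phi\le\rho M+C$.

For the reverse inequality, (7) applied to $1-\mu(\cdot+k)$ gives

$$\operatorname{Re}\big[A(z)\,\mathrm e(k\beta)B(z+k)\big]\le G(z)\le|V(z)|\qquad(k\in\mathbb Z).$$

Let $z$ and $z'$ maximize $|A|$ and $|B|$ at a height $Y\ge q_j^2$. As $k$ runs over $q_j$ consecutive integers with $|z+k-z'|\le q_j$, the numbers $k\beta$ are $O(1/q_j)$-dense modulo $1$. Also $B(z+k)=B(z')+O(1/q_j)$. Choosing $k$ to align the phases gives $\rho(Y)M(Y)\le(1+C/q_j)\Phi(Y)$.

Under the hypotheses of Lemma 8 we have $\log Y\le\frac32\log(q_{j+1}/q_j)$, and therefore

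$$\Phi(Kq_j^3)\le\Big(1+C\frac{\log q_j}{q_j}\Big)\frac{\rho(Kq_j^3)}{\rho(Y)}\,\Phi(Y)+C\log\frac{q_{j+1}}{q_j}.\tag{14}$$

The mean of $g$ is at most $1$, so $\Phi(n)\le C$. We may assume $n>y_1$, since $y_1=O(1)$ and $g(k_0)\le n$. Descend from $y=n$ to $y=y_1$, integrating (10) on each $[y_j,y_{j+1}]$, with $y_{J+1}=\infty$.

If $j$ is lower and $Kq_j^3\le q_{j+1}$, treat the subinterval $[Kq_j^3,q_{j+1}]$ differently. While $\Phi<K'q_j$, the term $2|V|/q_j$ in (10) is absorbed into the additive constant. At the first height $Y$ in this subinterval where $\Phi(Y)\ge K'q_j$, pass directly to $Kq_j^3$ by (14).

The multiplicative factor accumulated from any height $y$ down to $y_1$ is at most $CW(y)$, for three reasons:

- The ratios of $\rho$ belong to disjoint intervals, so their product is bounded.
- The other factors in (14), and the square-root terms in (10), have a bounded product by Fact 1.
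- Beyond what is included in $W$, the rate $2/q_j$ is used only on a set of logarithmic length $O(\log q_j)$.

The additive term in (14) is charged to $[q_j,q_{j+1}]$, where $W$ is constant. Consequently,

$$g(k_0)\le\pi y_1G(k_0+iy_1)\le C\Phi(y_1)\le CW(n)+C\int_1^nW(y)\frac{dy}y.$$

Since $W(y)\ge W(n)\,y/n$, the integral absorbs the first term. ∎

## Appendix E. Fixed Bandwidth Ratios

**Proof of Theorem 2(i).** Here $0<\beta-\gamma\le1/n$, and (2) holds for large $n$ with $\varepsilon=\varepsilon(\gamma)$.

Suppose that (6) fails. Any fixed initial list of convergents of $\gamma$ is shared by $\beta$ for large $n$. Also $\sum_jQ_j^{-1}\log Q_j<\infty$. So for every $R$ there is a $y$ with $W(y)\ge R$ for all large $n$. Theorem 1 gives $\Lambda\ge cR\log(n/y)$, and hence $\Lambda/\log n\to\infty$.

Suppose that (6) holds. It suffices to bound $W(n)$ independently of $n$. Upper indices with $q_{j+1}\le8q_j^2$ contribute $O(1)$ to $\log W(n)$. For any other upper index,

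$$0<\frac{p_j}{q_j}-\gamma\le\frac1{q_jq_{j+1}}+\frac1n\le\frac2{q_{j+1}}<\frac1{2q_j^2}.$$

So $p_j/q_j$ is a convergent of $\gamma$ with some odd index $l$. Fact 1 then gives $q_{j+1}\le4Q_lQ_{l+1}$. These indices contribute at most $2\sum_{l\text{ odd}}Q_l^{-1}\log(4Q_{l+1})$, which is finite. ∎

**Proof of Theorem 2(ii).** If $L=pn/q-1$, then $q_J=q$ and $W(y)\asymp_qy^{2/q}$. If $L=pn/q$, then $\beta=p/q+1/n$. For large $n$, Fact 1 shows that $p/q$ is a lower convergent and that the next denominator is at least $n/(2q)$. Hence $W\asymp_q1$. In both cases Theorem 1 gives the claim. ∎

## References

[1] V. Anavangot, Overpredictive signal analytics in federated learning: algorithms and analysis, arXiv:2410.01399 (2024).

[2] A. Kumar, Optimal envelope approximation in Fourier basis with applications in TV white space, arXiv:1706.00900 (2017).

[3] A. Pinkus, *On $L^1$-Approximation*, Cambridge University Press, 1989.

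[4] V. I. Ivanov, D. V. Gorbachev, Yu. D. Rudomazina, Some extremal problems for periodic functions with conditions on their values and Fourier coefficients, Trudy Inst. Mat. i Mekh. UrO RAN 11 (2) (2005) 92–111.

[5] D. Gale, Neighborly and cyclic polytopes, Proc. Sympos. Pure Math. 7 (1963) 225–232.

[6] J. Marzo, K. Seip, The Kadets 1/4 theorem for polynomials, arXiv:0712.3478 (2007).

[7] A. Yu, A. Townsend, On the stability of unevenly spaced samples for interpolation and quadrature, arXiv:2202.04722 (2022).

[8] R. de la Bretèche, G. Tenenbaum, Séries trigonométriques à coefficients arithmétiques, J. Anal. Math. 92 (2004) 1–79.

[9] S. Bettin, On the distribution of a cotangent sum, arXiv:1411.2293 (2014).

[10] A. D. Brjuno, Analytical form of differential equations, Trans. Moscow Math. Soc. 25 (1971) 131–288.

[11] L. Luzzi, S. Marmi, H. Nakada, R. Natsui, Generalized Brjuno functions associated to $\alpha$-continued fractions, J. Approx. Theory 162 (2010) 24–41.

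[12] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[13] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.
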